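# A Lower Bound on Worst-Region Coverage Error under Stationary Strong Mixing, Sharp among Logarithmic Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Stationary, strongly mixing coverage errors force a regional coverage error of at least $T^{-1/2-o(1)}$, for every method and every target other than 50%.
- For $n$ independent such regions with mixing rate $(\log k)^{-p}$, the worst-region term $\sqrt{\log n/T}$ is unavoidable exactly when $p>1$.
- A dithered version of adaptive conformal inference gives the matching examples.

**Abstract.** The worst-region guarantee stated for CONTINA (Yang et al., 2025) loses a term of order $\sqrt{\log n/T}$ over $n$ regions and $T$ steps. It assumes that distant coverage errors are independent, and its authors propose strong mixing as a weaker assumption. We study how far any method can improve this term when the errors are stationary and strongly mixing with the correct mean, the regions are independent, and the target is not 50%. All lower bounds are for fixed $n$ and large $T$. No mixing rate permits an improvement by a power of $T$. At rate $(\log k)^{-p}$, the order cannot be improved for $p>1$ and can be improved for $p=1$. For $p<1$ the best improvement factor is $\exp\{-(\log T)^{1-p+o(1)}\}$. The lower bounds come from a growth theorem for sums of bounded strongly mixing sequences, which needs neither summable covariances nor a central limit theorem.

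## 1. Introduction

An operator who rebalances bikes or taxis needs prediction intervals that are reliable in every region. For their method CONTINA, Yang et al. (2025) state that average coverage is within $c/T$ of the target $1-\alpha$. Assuming that coverage errors $K$ steps apart are independent, they also state that the lowest regional coverage satisfies

$$\mathrm{minRC}\ \ge\ 1-\alpha-\frac{c_1}{T}-\sqrt{\frac{c_2K\log n}{T}}, \tag{1}$$

which their proof reads in expectation. Their conclusion suggests replacing independence by strong mixing.

The last term in (1) comes from a concentration inequality, so one may hope that a good method does much better. Feedback makes misses negatively correlated, and strong mixing allows correlations to decay arbitrarily slowly. We show that, in steady state, very little can be gained. There are two contributions.

1. **Lower bounds.** For $\alpha\ne1/2$, stationary strongly mixing errors cannot give regional coverage error $O(T^{-\beta})$ for any $\beta>1/2$. For independent regions with the correct mean, mixing at rate $(\log k)^{-p}$ with $p>1$ already forces the full order $\sqrt{\log n/T}$.
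2. **A construction.** A dithered feedback rule beats that order at every rate $(\log k)^{-p}$ with $p\le1$. Its coverage bound holds on arbitrary data, and its errors mix at the prescribed rate when the conformal p-values are i.i.d. uniform.

The lower bounds concern all methods, and neither theorem of Yang et al. is used. Section 2 reviews earlier work, Section 3 defines the problem and the construction, and Section 4 states the results. Section 5 examines the assumptions and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature review and preliminary

### 2.1. Online conformal prediction

Adaptive conformal inference (ACI; Gibbs and Candès, 2021) has coverage error $O(1/T)$ on every data sequence. Angelopoulos et al. (2024) extend its analysis to variable step sizes. Gui et al. (2026) show that enforcing a rate $T^{-\beta}$ with $\beta>1/2$ harms training-conditional coverage. We find a different obstruction at the same exponent.

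Work on weakly dependent time series, such as Halkiewicz (2026), bounds coverage error from above for a given procedure. Here, as in (1), the dependence assumption is placed on the misses, and we bound the error from below for every procedure.

### 2.2. Sums of mixing sequences

The strong mixing coefficient of a stationary sequence $(X_t)_{t\in\mathbb Z}$ is

$$\mu(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge k)\}.$$

The sequence is strongly mixing if $\mu(k)\to0$. We call it *degenerate* if $X_t-EX_0=Y_t-Y_{t-1}$, where $Y_t$ is a fixed measurable function of the shifted sequence $(X_{t+s})_{s\in\mathbb Z}$.

A finitely dependent sequence with zero long-run variance is degenerate (Janson, 2015). Bounded fluctuations of an integer count force a periodic component (Aizenman et al., 2001), and we reuse this idea.

The closest growth theorems assume the stronger property of $\rho$-mixing. There an unbounded variance is $T$ times a slowly varying function (Ibragimov, 1975), and is of order $T$ if $\sum_i\rho(2^i)<\infty$ (Bradley, 1981). Under strong mixing alone, Bradley (1994) showed that the sums are either tight after centering or dissipate. We give a rate for the second case. Variance arguments do not transfer, because rare events may carry almost all of the variance.

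Our dither uses the classical Gaussian technique of Helson and Sarason (1967).

### 2.3. Results used

Besides standard concentration inequalities, we use four facts.

- **(F1)** If $\xi_1,\dots,\xi_m$ are complex variables of modulus at most 1, determined by successive stretches of $X$ at distance at least $k$, then $|E\prod\xi_l-\prod E\xi_l|\le16m\mu(k)$ (Volkonskii and Rozanov, 1959).
- **(F2)** If $X$ is stationary and ergodic and the sums $\sum_{t=1}^N(X_t-EX_0)$ are tight, then $X$ is degenerate (Schmidt, 1977, Chapter 11).
- **(F3)** For a stationary Gaussian sequence, $\mu(k)$ is at most the supremum of the correlations between linear combinations of its terms at times $\le0$ and at times $\ge k$ (Kolmogorov and Rozanov, 1960).
- **(F4)** The online smoothed conformal p-values of an exchangeable score sequence are i.i.d. uniform (Vovk, 2002).

## 3. Method

### 3.1. Problem definition

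Each region has an inflow and an outflow. Let $X_t^{(i)}\in\{0,1,2\}$ count the flows missed in region $i$ at time $t$. Put

$$S_T^{(i)}=\sum_{t=1}^TX_t^{(i)},\qquad \mathrm{RC}_i=1-\frac{S_T^{(i)}}{2T},\qquad \Delta_{n,T}=1-\alpha-E\min_{i\le n}\mathrm{RC}_i .$$

A *rate* is a nonincreasing function $\nu:\mathbb N\to[0,1]$ tending to zero. A region is *$\nu$-mixing* if its miss counts are strictly stationary, have mean $2\alpha$, and satisfy $\mu\le\nu$. With any other mean, coverage would not converge to the target.

With $h(x)=x\log(e/x)$ and $h(0)=0$, define

$$\Gamma(T)=\sum_{0\le i\le\log_2T}\nu(2^i),\qquad \Lambda(T)=\sum_{0\le i\le\log_2T}h(\nu(2^i)).$$

Both are $o(\log T)$.

### 3.2. Dithered updating of intervals

Fix a region and a flow. Given conformal p-values $p_t(y)\in[0,1]$ and a level $\alpha_t$, output $\{y:p_t(y)>\alpha_t\}$. If $p_t$ is the p-value of the realized demand, the miss indicator is $e_t=\mathbb I(p_t\le\alpha_t)$. As in ACI, levels outside $[0,1]$ give the whole line or the empty set.

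Let $\kappa=\min(\alpha,1-\alpha)$ and $0<\gamma\le\kappa/16$. Update the level by

$$\alpha_{t+1}=\alpha_t+\gamma(\alpha-e_t+G_t),\qquad \alpha_1=\gamma\omega_1. \tag{2}$$

The phase $\omega_1$ is uniform on $[0,1)$, and the dither $(G_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian sequence. They are independent of each other and of the data. The two flows of a region share them, and different regions use independent copies.

### 3.3. Choice of the dither

Put $\varepsilon_j=\nu(4j^2)/16$. Let $\mathrm{Cov}(G_0,G_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\theta}f(\theta)\,d\theta$, where

$$f(\theta)=c_0\gamma^2\exp\Big(-2\sum_{j\ge1}\frac{\varepsilon_j\cos j\theta}{j}\Big). \tag{3}$$

The absolute constant $c_0>0$ is chosen so that $f\le\gamma^2$; see (A.6).

## 4. Theoretical results

**Theorem 1 (Lower bound for one region).** *Let $\alpha\ne1/2$ and let a region be $\nu$-mixing. For all sufficiently large $T$,*

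$$P\Big(|\mathrm{RC}-(1-\alpha)|\ge c\,T^{-1/2}e^{-C\Lambda(T)}\Big)\ge\frac16 .$$

*Here $C$ is absolute, and $c>0$ depends only on the law of the miss counts.*

So for $\alpha\ne1/2$, a method with regional coverage error $O(T^{-\beta})$, $\beta>1/2$, cannot have stationary strongly mixing misses on any data. This includes ACI. The theorem follows from a general statement.

**Proposition 1 (Growth of sums).** *Let $X$ be stationary, $[0,2]$-valued and not degenerate, with $\mu\le\nu$. Let $S_N,S_N'$ be independent copies of $\sum_{t=1}^NX_t$. With constants as in Theorem 1, for all large $N$,*

$$P\big(|S_N-S'_N|\ge c\sqrt N e^{-C\Lambda(N)}\big)\ge1/3 .$$

**Theorem 2 (Lower bound for the worst region).** *Let $\alpha\ne1/2$, and let $n\ge2$ regions be $\nu$-mixing with independent miss sequences. For all $T$ beyond a threshold depending on $n$ and the laws,*

$$\Delta_{n,T}\ \ge\ \big(\min_ic_i\big)\sqrt{\frac{\log n}{T}}\;e^{-C\Lambda(T)} .$$

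*Here $C$ is absolute, and $c_i>0$ depends only on the law of region $i$.*

**Theorem 3 (Guarantees for the dithered rule).** *Let $\nu$ be a rate with $\nu(k)\ge1/k$, and run (2)–(3).*

*(a) On arbitrary data, with an absolute constant $C$,*

$$E\max_{i\le n}|\mathrm{RC}_i-(1-\alpha)|\le C\sqrt{\frac{\log 2n}{T}}\,e^{-\Gamma(T)/64}+C\,\frac{\gamma^{-1}+\log n}{T}.$$

*(b) Suppose a region's pairs of p-values are i.i.d. over time with uniform marginals. Then the recursion has a stationary solution, which also satisfies (a). The run (2) coincides with it after a time with exponential tails. Its miss counts have mean $2\alpha$, and $\mu(k)\le\nu(k)$ for all large $k$.*

*(c) This stationary solution satisfies $E\min\{(\alpha_t-\alpha)^2,\kappa^2\}\le3\gamma$.*

By (F4), the hypothesis of (b) holds when the two score sequences are independent and each is exchangeable. Part (c) shows that the levels stay near $\alpha$ when $\gamma$ is small.

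**Corollary (The critical rate).** *Fix $\alpha\ne1/2$, $n\ge2$ and $p>0$. Consider independent regions with stationary miss counts of mean $2\alpha$ and $\mu(k)\le(\log k)^{-p}$ for large $k$. As $T\to\infty$:*

1. *If $p>1$, every such system has $\Delta_{n,T}\ge c\sqrt{\log n/T}$, with $c>0$ depending on the regional laws.*
2. *If $p=1$, some such system has $\Delta_{n,T}\le C\sqrt{\log n/T}\,(\log T)^{-c}$, with $c>0$.*
3. *If $p<1$, the best attainable order is $\sqrt{\log n/T}\,\exp\{-(\log T)^{1-p+o(1)}\}$.*

Indeed, $\Lambda$ is bounded when $p>1$, and $\Gamma(T)\asymp\log\log T$ when $p=1$. When $p<1$, we have $\Gamma(T)\asymp(\log T)^{1-p}$ and $\Lambda(T)\asymp(\log T)^{1-p}\log\log T$. The order in case 1 is attained by independent misses.

## 5. Examples

**Seasonality.** Suppose the law of the misses has period $q$, the average miss rate is $\alpha$, and the mixing bound holds at every cut point. If $2\alpha q\notin\mathbb Z$, the totals over a period are integers with noninteger mean. The proofs of Theorems 1 and 2 then apply to the period averages. At $\alpha=0.1$, this covers hourly data with daily or weekly cycles.

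**Stationarity and the excluded target.** Missing both flows at every tenth step gives error $O(1/T)$ at $\alpha=0.1$, so stationarity cannot simply be dropped. At $\alpha=1/2$, always missing exactly one flow gives zero error.

**Pairwise independence.** Cut time into blocks of ten with a uniform random offset, and miss both flows at one independent uniform time in each block. Miss counts at least ten steps apart are pairwise independent, as in the displayed hypothesis of Yang et al., yet the error is $O(1/T)$. Our lower bounds therefore need the usual notion of dependence between the whole past and the whole future. That is the notion which strong mixing weakens.

## 6. Conclusion

For stationary errors with the correct mean in independent regions, and $\alpha\ne1/2$, the term $\sqrt{\log n/T}$ in (1) is necessary at every mixing rate $(\log k)^{-p}$ with $p>1$. The exponent 1 is exact, and no mixing rate allows a gain of a power of $T$.

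Two limitations remain. The lower bounds are asymptotic, with constants that depend on the law of the misses. Also, the terms of $\Lambda$ and $\Gamma$ differ by a factor $\log(e/\nu)$. This leaves the rates $(\log k)^{-1}(\log\log k)^{-q}$ with $1<q\le2$ undecided.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $X$ be as in Proposition 1. In this subsection $C$ denotes absolute constants. Put

$$Z_N=S_N-S'_N,\qquad \varphi_N(u)=E\cos(uZ_N)=|Ee^{iuS_N}|^2,\qquad F_N(R)=E\min(Z_N^2,R^2).$$

We have

$$\frac{F_N(R)}{7R^2}\le\max_{0\le u\le1/R}\big(1-\varphi_N(u)\big)\le\frac{2F_N(R)}{R^2}. \tag{A.1}$$

The upper bound follows from $1-\cos x\le2\min(x^2,1)$. For the lower bound, average over $u$ and use $1-\frac{\sin x}{x}\ge\frac17\min(x^2,1)$.

We will show that a truncated variance nearly doubles when $N$ doubles. Truncation can cause a loss when the tail is heavy, but a heavy tail implies a larger gain at an earlier scale.

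**Lemma 1.** *Let $N=N_1+\dots+N_m$, and let $W$ be a sum of independent copies of $Z_{N_1},\dots,Z_{N_m}$. Let $g$ be Lipschitz and the Fourier transform of a measure of total variation $\|g\|_*$. For all $k\ge1$ and $R>0$,*

$$|Eg(Z_N/R)-Eg(W/R)|\le32m\mu(k)\|g\|_*+4mk\,\mathrm{Lip}(g)/R .$$

*Proof.* Delete the last $k$ terms of each block, or the whole block if it is shorter. This changes each of $Z_N$ and $W$ by at most $2mk$. By (F1), the characteristic functions of the two trimmed sums differ by at most $32m\mu(k)$. Integrate this bound against the measure. ∎

The lemma applies to cosines. It also applies to a constant plus a compactly supported Lipschitz function, since the latter has an integrable Fourier transform.

**Lemma 2.** *For every $R>0$ there is an $N$ with $F_N(R)\ge R^2/4$.*

*Proof.* Otherwise (A.1) gives $\varphi_N\ge1/2$ on $[0,1/R]$ for all $N$. Given $m$, choose $k$ large and then $u$ small. Lemma 1 gives $\varphi_N(u)^m\ge\varphi_{mN}(u)-1/4\ge1/4$ for all $N$. Thus $\inf_N\varphi_N(u)\to1$ as $u\to0$, and $(Z_N)$ is tight.

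By symmetrization, $S_N-m_N$ is tight, where $m_N$ is a median of $S_N$. Choose $B$ with $P(|S_N-m_N|>B)<1/3$ for all $N$. Stationarity gives $|m_{N+N'}-m_N-m_{N'}|\le3B$, hence $|m_{lN}/l-m_N|\le3B$ for all $l$. Letting $l\to\infty$, the ergodic theorem gives $|NEX_0-m_N|\le3B$. So $S_N-NEX_0$ is tight, and (F2) makes $X$ degenerate, a contradiction. ∎

**Lemma 3.** *Let $Z,Z'$ be i.i.d. and symmetric, and let $\lambda=5/4$. Then*

$$E\min\{(Z+Z')^2,\lambda^2R^2\}\ge2E\min(Z^2,R^2)+\tfrac12R^2P(|Z|>2R)-3R^2P(|Z|>R/10)^2 .$$

*Proof.* Take $R=1$ and condition on the two absolute values $x\ge y$. It suffices to show

$$\tfrac12\sum_\pm\min\{(x\pm y)^2,\lambda^2\}\ge\min(x^2,1)+\min(y^2,1)+\tfrac14\mathbb I(x>2)+\tfrac14\mathbb I(y>2)-3\,\mathbb I(y>0.1).$$

If $y>0.1$, the right side is negative. If $x+y\le\lambda$, the left side is $x^2+y^2$ and $x\le2$. In the remaining case $x-y>1.05$, so the left side exceeds $1.33$ and the right side is at most $1.26$. ∎

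**Proof of Proposition 1.**

*Step 1: scales.* Let $\delta_0$ be a sufficiently small absolute constant, and choose $k_0$ with $\mu(k_0)\le\delta_0$. For $j\ge1$ put

$$k_j=\lceil k_02^{j/5}\rceil,\qquad \delta_j=\max\Big\{\frac{\delta_{j-1}}2,\ \mu(k_j),\ \frac{\delta_0}{(j+1)^2}\Big\}.$$

For $j\ge0$ put $L_j=10^5\log(1/\delta_j)$. Then $L_j$ is nondecreasing and $L_j\le2^sL_{j-s}$. Taking $\delta_0$ small makes $1/L_j$ and $L_j\delta_j$ uniformly small.

Since $\lambda>2^{1/5}$, there is an $R_*$ with $k_j/(\lambda^jR_*)\le\delta_j$ for all $j$. Lemma 2 gives an $N_0$ with $F_{N_0}(R_*)\ge R_*^2/L_0$. Define

$$N_j=2^jN_0,\qquad R_j=\max\{R\ge0:F_{N_j}(R)\ge R^2/L_j\},\qquad V_j=F_{N_j}(R_j)=R_j^2/L_j .$$

By Markov's inequality,

$$a_j:=P(|Z_{N_j}|>2R_j)\le1/L_j,\qquad b_j:=P(|Z_{N_j}|>R_j/10)\le100/L_j .$$

*Step 2: doubling.* Suppose $R_j\ge\lambda^jR_*$, which holds at $j=0$. Then $k_j/R_j\le\delta_j$, and Lemmas 1 and 3 give

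$$F_{N_{j+1}}(\lambda R_j)\ge2V_j\big(1+L_ja_j/4-2L_jb_j^2-CL_j\delta_j\big).$$

The subtracted terms total at most $1/5$, and $8/5>\lambda^2$. Hence $R_{j+1}\ge\lambda R_j$, which continues the induction, and $V_{j+1}\ge F_{N_{j+1}}(\lambda R_j)$.

For $0\le x\le1/4$ and $0\le y\le1/5$ we have $\log(1+x-y)\ge x/2-2y$. Therefore

$$\log\frac{V_{j+1}}{2V_j}\ge\frac{L_ja_j}{8}-4L_jb_j^2-CL_j\delta_j . \tag{A.2}$$

*Step 3: charging losses to earlier gains.* Consider an index $j$ with $b_j^2>\delta_j$, and put $\ell=\log(1/b_j)$. Then

$$\log(L_0/100)\le\ell\le L_j/(2\cdot10^5),$$

so $\ell$ is as large as we wish. Let $s$ be the least integer with $\lambda^s\ge400\ell$, and put $m=2^s$. Since $\lambda^4>2$, we have $m\le\ell^4$. Also $\ell\le\log((j+1)^2/\delta_0)$, so $s\le j$ except for boundedly many $j$. Each exception contributes at most 1 to $\sum_j4L_jb_j^2$. We may therefore assume $s\le j$.

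Let $W$ be a sum of $m$ independent copies of $Z_{N_{j-s}}$. We compare it with $Z_{N_j}$ by Lemma 1, with $k=k_j$ and $R=R_j$. For the test functions used below, the error is at most

$$Cm\delta_j\le C\ell^4b_j^2\le b_j/100\le1/L_j.$$

First test against cosines. By (A.1), $\varphi_{N_{j-s}}(u)^m\ge1-3/L_j$ for $0\le u\le1/R_j$. Hence $m(1-\varphi_{N_{j-s}}(u))\le4/L_j$ on this range, and (A.1) gives

$$mF_{N_{j-s}}(R_j)\le28R_j^2/L_j. \tag{A.3}$$

Next test against the piecewise linear function equal to 0 for $|x|\le1/20$ and to 1 for $|x|\ge1/10$. This gives $P(|W|>R_j/20)\ge3b_j/4$.

Now replace by zero each summand of $W$ whose modulus exceeds $y=R_j/(200\ell)$. The new summands are centered. By (A.3) and Bernstein's inequality, their sum exceeds $R_j/20$ in modulus with probability at most

$$2\exp\Big\{-\Big(\frac{22400}{L_j}+\frac1{15\ell}\Big)^{-1}\Big\}\le2e^{-2\ell}\le b_j/4 .$$

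So some summand exceeds $y$ in modulus with probability at least $b_j/2$. Since $R_j\ge\lambda^sR_{j-s}$, we have $y\ge2R_{j-s}$, and thus $b_j\le2ma_{j-s}$. Using $L_j\le mL_{j-s}$ and $64m^3b_j\le64\ell^{12}e^{-\ell}\le1$, we obtain

$$4L_jb_j^2\le8m^2b_j\,L_{j-s}a_{j-s}\le2^{-s}\,\frac{L_{j-s}a_{j-s}}8 . \tag{A.4}$$

For a fixed index $j-s$, each $s\ge1$ occurs at most once. The gains in (A.2) therefore pay for all the losses (A.4). The indices with $b_j^2\le\delta_j$ are absorbed into the last term of (A.2). Summing gives

$$V_J\ge c\,2^J\exp\Big(-C\sum_{j<J}h(\delta_j)\Big).$$

We have $\delta_j=\max_{i\le j}2^{i-j}\max\{\mu(k_i),\delta_0(i+1)^{-2}\}$ and $k_i\ge2^{\lfloor i/5\rfloor}$. On $[0,1]$, the function $h$ is increasing and $h(xy)\le h(x)h(y)$. Both $\sum_l h(2^{-l})$ and $\sum_lh(l^{-2})$ are finite. Hence $\sum_{j<J}h(\delta_j)\le C+C\Lambda(2^J)$, and

$$V_J\ge c\,2^Je^{-C\Lambda(2^J)}. \tag{A.5}$$

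*Step 4: from truncated variance to probability.* For large $N$, take the largest $j$ with $20L_jN_j\le N$. Then $N\le80L_jN_j$. By (A.1), some $u\in[0,1/R_j]$ has $\varphi_{N_j}(u)\le1-1/(7L_j)$.

Split $[1,N]$ into at least $19L_j$ blocks of length $N_j$ and a remainder. Lemma 1 gives $\varphi_N(u)\le e^{-19/7}+CL_j\delta_j\le1/8$. Therefore

$$7/8\le E(1-\cos uZ_N)\le1/8+2P(|Z_N|>R_j/2).$$

Finally, (A.5) gives $R_j^2=L_jV_j\ge cNe^{-C\Lambda(N)}$. ∎

**Proof of Theorem 1.** Suppose the miss counts were degenerate, and put $\zeta_t=e^{2\pi iY_t}$. Since $X_t$ is an integer, $\zeta_t=e^{-4\pi i\alpha}\zeta_{t-1}$. As $2\alpha\notin\mathbb Z$, it follows that $E\zeta_0=0$, while $|E\zeta_t\bar\zeta_0|=1$ for all $t$. This is impossible, because under strong mixing the autocovariances of every square-integrable function of the sequence tend to zero.

Proposition 1 therefore applies. Conclude with $P(|Z_T|\ge b)\le2P(|S_T-2\alpha T|\ge b/2)$. ∎

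### A.2. Proof of Theorem 2

**Lemma 4.** *Let real variables $A,B$ be determined by $X$ at times $\le0$ and $\ge k$ respectively. Let $A^*,B^*$ be independent with the same marginals. For every integer $d\ge1$, the distribution functions of $A+B$ and $A^*+B^*$ differ by at most $1/d+2d\mu(k)$.*

*Proof.* The quantiles of $A$ cut the line into at most $2d$ cells. Each cell is a point or an open interval of probability at most $1/d$. Approximate the half-plane $\{a+b>x\}$ from inside and from outside, using one rectangle over each cell.

Over a point the two approximations agree. Over $(s,t)$ they differ by $(s,t)\times(x-t,x-s)$. The second factors are disjoint, so the total difference has product measure at most $1/d$. On each approximation, the joint and product measures differ by at most $2d\mu(k)$. ∎

**Proof of Theorem 2.** Put $r=\lfloor\log_2n\rfloor$. Inside $[1,T]$ take $r$ stretches of length $N=\lfloor T/r\rfloor-k$, separated by $k$ steps. The omitted times contribute between $0$ and $2r(k+1)$ misses.

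Fix a region $i$, and let $W=\sum_{l\le r}W_l$ be a sum of independent copies of $S_N^{(i)}$. Apply Lemma 4 successively to the stretches. We can fix $k$, independently of $T$ and $i$, so that the distribution function of their total is within $2^{-r}/120$ of that of $W$.

Let $W_l'$ be further independent copies. Put $b=c\sqrt Ne^{-C\Lambda(T)}$, where $c$ is the smallest of the regional constants in Proposition 1. By symmetry, $P(W_l'-W_l\ge b)\ge1/6$. Hence, with probability at least $1/12$, this event occurs for at least $r/12$ indices $l$.

Let $q_i$ be a $1/24$-quantile of $W$. Then

$$P\Big(\sum_l\max(W_l,W_l')\ge q_i+rb/12\Big)\ge1/24 .$$

The law of $\max(W_l,W_l')$ is at most twice the law of $W_l$. So $P(W\ge q_i+rb/12)\ge2^{-r}/24$. Returning to the actual sums,

$$P\big(S_T^{(i)}\ge q_i+rb/12\big)\ge2^{-r}/30,\qquad P\big(S_T^{(i)}\le q_i+2r(k+1)\big)\ge1/30 .$$

Let $i_0$ minimize $q_i$. Use the second bound for $i_0$ and the first for the other regions. We have $(n-1)2^{-r}\ge1/2$, and $b\to\infty$ with $T$. By independence, for large $T$,

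$$P\Big(\max_iS_T^{(i)}-S_T^{(i_0)}\ge rb/24\Big)\ge(1-e^{-1/60})/30 .$$

The difference on the left is nonnegative and has expectation $2T\Delta_{n,T}$. Since $r\sqrt N\asymp\sqrt{T\log n}$, the theorem follows. ∎

### A.3. Proof of Theorem 3

Constants may now depend on $\alpha$ and $\gamma$, except in Lemma 5(i) and part (a).

**Lemma 5.** *The dither has the following properties.*

*(i) $\mathrm{Var}\sum_{t=1}^TG_t\le CTe^{-\Gamma(T)/32}$.*

*(ii) For $k\ge2$, given all $G_t$ with $t\notin[1,k-1]$, the variance of $\sum_{t=1}^{k-1}G_t$ is at least $c\sqrt k$.*

*(iii) Its strong mixing coefficient at lag $k$ is at most $\nu(4k)/2+1/\lfloor\sqrt k\rfloor!$.*

*Proof.* Put $\Psi(x)=\sum_{j\le x}\varepsilon_j/j$, and split the series in (3) at $j=1/|\theta|$. Use $1-\cos j\theta\le j^2\theta^2/2$ on the first part and Abel summation on the second. This gives, with absolute constants,

$$f(\theta)\asymp c_0\gamma^2e^{-2\Psi(1/|\theta|)}. \tag{A.6}$$

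Since $\varepsilon_j\le1/16$, it follows that

$$c|\theta|^{1/8}\le f(\theta)\le Ce^{-2\Psi(T)}\max(1,T|\theta|)^{1/8}.$$

(i) Let $D_T(\theta)=\sum_{t=1}^Te^{it\theta}$, so $|D_T|\le\min(T,\pi/|\theta|)$. Integration gives $\int|D_T|^2f\le CTe^{-2\Psi(T)}$. Dyadic grouping gives

$$\Psi(T)\ge\tfrac1{32}\sum_{1\le i\le\log_2T}\nu(2^{2i+2})\ge(\Gamma(T)-4)/64 .$$

(ii) The conditional variance is the infimum of $\frac1{2\pi}\int|D_{k-1}-U|^2f$ over trigonometric polynomials $U$ with no frequency in $[1,k-1]$. For such $U$ we have $\frac1{2\pi}\int(D_{k-1}-U)\overline{D_{k-1}}=k-1$. Also $\int|D_{k-1}|^2/f\le Ck^{9/8}$. By Cauchy–Schwarz, the infimum is at least $ck^{7/8}$.

(iii) First truncate the series at a large $J$. With $z=e^{i\theta}$, the truncated density is a multiple of $|H|^2$, where $H(z)=\exp(-\sum_{j\le J}\varepsilon_jz^j/j)$.

The covariance of linear combinations at times $\ge k$ and $\le0$ is proportional to $\int z^k(UH)(VH)\,\bar H/H$, for polynomials $U,V$. This integral vanishes if $\bar H/H$ is replaced by a trigonometric polynomial $\Theta$ of degree less than $k$. By Cauchy–Schwarz, the correlation is therefore at most $\|\bar H/H-\Theta\|_\infty$.

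Now $\bar H/H=\exp(2i\sum_{j\le J}\varepsilon_j\sin(j\theta)/j)$, and all partial sums of $\sum_j\sin(j\theta)/j$ have modulus at most 2. Put $m=\lfloor\sqrt k\rfloor$. By Abel summation, the terms $j>m$ contribute at most $8\varepsilon_{m+1}\le\nu(4k)/2$ to the modulus of the exponent. The terms $j\le m$ contribute at most 1.

Let $\Theta$ be the Taylor polynomial of order $m-1$ of the exponential of the terms $j\le m$. Its degree is at most $m(m-1)<k$, and its Taylor error is at most $1/m!$. The truncated densities are uniformly bounded by the argument for (A.6), so the correlation bound survives $J\to\infty$. Apply (F3). ∎

Write $x_t=\alpha_t/\gamma$, so that

$$x_{t+1}=x_t+\alpha-e_t+G_t. \tag{A.7}$$

Extend the phase to all times by $\omega_{t+1}\equiv\omega_t+\alpha+G_t\pmod 1$, with $\omega_t\in[0,1)$. Let $x^s$ be the solution started from $x^s_s=\omega_s$. Any two such solutions differ by integers.

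Put $Q_t=\sup_{j\ge0}(|G_{t-1}+\dots+G_{t-j}|-\kappa j)$. Since $f\le\gamma^2\le\kappa^2/256$, for $v\ge0$,

$$P(Q_t>v)\le\sum_{j\ge1}2e^{-(v+\kappa j)^2/(2\gamma^2j)}\le e^{-v}.$$

A miss is forced when $x_t>1/\gamma$, and is impossible when $x_t<0$. Summing (A.7) from the last visit to $(-\infty,1/\gamma]$, or to $[0,\infty)$, gives on any data

$$-1-Q_t\le x^s_t\le1/\gamma+1+Q_t. \tag{A.8}$$

Under the hypothesis of (b), extend the p-values to a two-sided i.i.d. sequence. Then $(G,p,\omega)$ is stationary.

**Lemma 6.** *Under the hypothesis of (b), $P(x^r_{s+k}\ne x^s_{s+k}\text{ for some }r<s)\le Ce^{-ck}$.*

*Proof.* Put $y_t=x^s_t-\alpha/\gamma$, and call $t$ central if $|\gamma y_t|\le\kappa/2$. Condition on $G$, $\omega$ and the earlier p-values. The mean of $|y_t+\alpha-e_t|-|y_t|$ is then at most 1 at a central time, and at most $-\kappa/2$ otherwise. If $n_c$ of the $k$ times are central, then

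$$0\le|y_{s+k}|\le1/\gamma+\sum_{t=s}^{s+k-1}|G_t|+M_k+2n_c-\kappa k/2,$$

where $M$ is a martingale with bounded increments.

The sum of the $|G_t|$ has mean at most $\kappa k/16$ and is a $\gamma\sqrt k$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and Azuma's inequality, this sum and $M_k$ are each at most $\kappa k/8$, except with probability $Ce^{-ck}$. For large $k$ this forces $n_c\ge\kappa k/16$.

At a central time, $p_t$ falls in each of $(\gamma x_t^s-\gamma,\gamma x_t^s]$ and $(\gamma x_t^s,\gamma x_t^s+\gamma]$ with conditional probability $\gamma$. By Azuma's inequality again, each interval is hit at least $\gamma\kappa k/32$ times, except with probability $Ce^{-ck}$.

The integer distance between two solutions never increases, and solutions never cross. A hit of the upper interval reduces the distance from $x^s$ to every higher solution by one. A hit of the lower interval does the same for every lower solution. By (A.8), all initial distances are at most $1/\gamma+2+Q_s$. The tail bound for $Q_s$ completes the proof. ∎

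**Proof of Theorem 3.**

(a) For either flow, (A.7) and (A.8) give

$$\Big|\sum_{t=1}^T(e_t-\alpha)\Big|\le\Big|\sum_{t=1}^TG_t\Big|+1/\gamma+2+Q_1+Q_{T+1}.$$

Take the maximum over regions. Use Lemma 5(i) for the Gaussian term and the exponential tail for the $Q$ terms.

(b) By Lemma 6, $x^s_t$ is almost surely eventually constant as $s\to-\infty$. The limit is a stationary solution satisfying (A.8), and $x^1$ merges with it at an exponential rate. It therefore satisfies (a), which forces $Ee_t=\alpha$.

Its misses at times $\le0$ are functions of $(\omega_0,G_{\le0},p_{\le0})$. Except with probability $Ce^{-ck}$, its misses at times $\ge2k$ equal those of $x^k$, for both flows. The latter are functions of $(\omega_k,G_{\ge k},p_{\ge k})$.

Condition on $\omega_0$, on all p-values, and on $G_t$ for $t\notin[1,k-1]$. By Lemma 5(ii), $\omega_k$ is then a Gaussian variable of variance at least $c\sqrt k$, reduced modulo 1. Its Fourier series shows that it is within $Ce^{-c\sqrt k}$ of uniform in total variation. At that cost we may replace $\omega_k$ by an independent uniform variable.

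The only remaining dependence between the two families is that between $G_{\le0}$ and $G_{\ge k}$. Lemma 5(iii) gives

$$\mu(2k+1)\le\mu(2k)\le\nu(4k)/2+Ce^{-c\sqrt k}.$$

Since $\nu(4k)\ge1/(4k)$, the right side is at most $\nu(4k)\le\nu(2k+1)$ for large $k$.

(c) Put $y_t=x_t-\alpha/\gamma$ for the stationary solution. By (A.8), $\|y_t\|_2\le2/\gamma$. Since $p_t$ is uniform and independent of $y_t$,

$$E[y_t(e_t-\alpha)]\ge E[\,|y_t|\min(\gamma|y_t|,\kappa)].$$

Squaring $y_{t+1}=y_t+\alpha-e_t+G_t$ and using stationarity gives

$$E[y_t(e_t-\alpha)]=E[y_tG_t]+\tfrac12E(\alpha-e_t+G_t)^2\le2+1 .$$

Multiply by $\gamma$ and use $\gamma y_t=\alpha_t-\alpha$. ∎
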